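# Regression Analysis of Panel Count Data with Internal Time-varying Covariates: Minimax Rates, Optimal Visit Schedules and Root-$n$ Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Likelihood methods for panel count data condition on the entire covariate path, and they can be inconsistent when events alter later covariate values. The proportional rates model permits such feedback. We determine how accurately its coefficient can be estimated, assuming bounded and continuously recorded covariates, bounded conditional rates and variances, and visits that are independent of events and covariates. When the model may be misspecified, we find the finite-sample minimax risk for the usual estimand up to constants, for every nondegenerate covariate law and every visit schedule. One estimator attains it. Within the model, we obtain sharp rates for jump and fractional covariates. For jump covariates, a fixed common visit grid admits no consistent estimator, and separated random visits give the rate $n^{-1/3}$. Two visits with a suitably randomized gap give $n^{-1/2}\log n$, which no schedule with a bounded number of visits can improve. If the rate model also holds given the covariate history, the visit times have a positive density on a window, and one covariate moment is Lipschitz in time, we construct a root-$n$ estimator with a consistent sandwich variance. Neither estimator needs a model for the feedback or a Poisson assumption.

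## 1 Introduction

Many studies of recurrent events examine each subject at a few visits and record how many events have occurred since the previous one. The resulting panel counts are often related to covariates that themselves respond to the events: an infection changes sexual behavior, and a relapse changes medication. Such covariates are called internal. They are easily handled when event times are known. With panel counts, however, one cannot see whether an event came before or after a change in the covariate.

Let $N(t)$ be the number of events up to time $t\in[0,1]$, and let $X(t)\in\mathbb R^p$ be the covariate process. The proportional rates model of Lin et al. [13] is
$$E[dN(t)\mid X(t)]=\exp(\beta^\top X(t))\lambda(t)\,dt,\tag{1}$$
with $\lambda$ unspecified. Two successively stronger models are
$$E[dN(t)\mid X(s),\,s\le t]=\exp(\beta^\top X(t))\lambda(t)\,dt\tag{2}$$
and
$$E[dN(t)\mid X(s),\,s\le 1]=\exp(\beta^\top X(t))\lambda(t)\,dt.\tag{3}$$
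The intensity model of Andersen and Gill [1] implies (2). Models (1) and (2) leave the effect of events on later covariates unrestricted, whereas (3) does not. With exact event times, the same estimating equation gives root-$n$ inference in all three.

For panel counts, inference without a Poisson assumption was developed for mean models in [10, 18, 21]. Zeng and Lin [22] treated time-varying covariates through a Poisson likelihood with random effects. The closest work is that of Sun et al. [17], who maximize a working Poisson likelihood and give sandwich variance estimators for it. Their results are stated under (1). Their consistency proof, however, evaluates the expected counts given the whole covariate path, and so uses (3). We show in Section 5 that the distinction matters: the estimator can be inconsistent even under the Andersen–Gill model.

This is a continuous-time form of the bias described by Pepe and Anderson [14]. In discrete time it is removed by working independence or by lagged instruments [3, 4]. Both remedies need the outcome to be observed as often as the covariate changes. To our knowledge, neither a consistent estimator nor a sharp lower bound has been available under (1) or (2) when internal covariates change between visits.

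We provide both, for bounded covariates that are recorded continuously, bounded conditional rates and variances, and independent visits. Our main results are the following.

(i) The estimand of [13] is defined whether or not (1) holds. We determine its minimax risk up to constants for every nondegenerate covariate law, every schedule and every $n\ge2$. An estimator that does not use the covariate law attains this risk, and it comes with a finite-sample confidence region.

(ii) For jump and fractional covariates, we compute the minimax rates within model (1) under common and random visit times. With jump covariates and separated random visits, as in the theory of [17], the rate for $\beta$ is $n^{-1/3}$. Thus root-$n$ inference under (1) is impossible there by any method.

(iii) For the same covariates, we find a schedule that is rate-optimal among all independent schedules with the same number of visits. For jump and diffusion covariates, two visits per subject give the rate $n^{-1/2}\log n$.

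(iv) Given a valid instrument whose paths are smooth relative to the visit law, we construct an asymptotically normal estimator and a consistent sandwich variance. Under (2), mild conditions make a moving average of past covariates such an instrument. At conditionally Poisson laws, an instrument of this kind is also necessary for regular root-$n$ estimation.

Several of our tools come from elsewhere. The duality between linear estimators and two-point lower bounds is developed in [6, 11, 15], and weights that balance worst-case bias against variance are used in [2, 8]. The schedule in (iii) borrows the randomized multilevel idea of [7, 16], and analogous logarithmic factors occur in numerical integration [5]. The necessity argument in (iv) follows the approach of van der Vaart [20].

Section 2 constructs the estimator, and Section 3 gives the minimax results. Section 4 treats root-$n$ inference and variance estimation. Section 5 presents an example with feedback, and Section 6 discusses limitations. All proofs are in Appendix A.

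## 2 Estimation Methodology

Let $(N_i,X_i)$, $i=1,\ldots,n$, be independent copies of $(N,X)$, with $n\ge2$. The paths of $X$ are left-continuous and have law $Q$. Subject $i$ has a schedule $V_i$ of visits $0=T_{i0}<T_{i1}<\cdots<T_{iJ_i}\le1$. We observe $V_i$, the path $X_i$, and the number $\Delta N_{ij}$ of events in each interval $I_{ij}=(T_{i(j-1)},T_{ij}]$. The schedules are independent of all the $(N_i,X_i)$. We treat them as fixed unless stated otherwise.

Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L_2[0,1]$, and $\|\cdot\|_1$ for the norm of $L_1[0,1]$. A *process* will mean a square-integrable function of $(t,X)$ under $dt\otimes Q$. Operations on vector-valued functions are applied coordinatewise.

Fix a known weight function $w:[0,1]\to[0,1]$, and define
$$\bar x(t;\beta)=\frac{E[X(t)e^{\beta^\top X(t)}]}{E[e^{\beta^\top X(t)}]},\qquad Z_\beta=w\{X-\bar x(\cdot;\beta)\},\qquad U(\beta)=E\int Z_\beta\,dN.$$
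For a law $P$ of $(N,X)$, our target $\beta(P)$ is the zero of $U$. Under (1), it is the regression coefficient for every $w$. For $w\equiv1$, it is the limit of the estimator in [13] under continuous monitoring, whether or not (1) holds.

The integral $\int Z_\beta\,dN$ is not observed. Let $P_i$ be the orthogonal projection of $L_2[0,1]$ that averages a function over each $I_{ij}$ and sets it to zero after the last visit. Put
$$y_i=\sum_{j}\frac{\Delta N_{ij}}{|I_{ij}|}1_{I_{ij}},\qquad S=\sum_{i=1}^nP_i.$$
Then $\langle y_i,g\rangle=\int P_ig\,dN_i$ is observed for every $g$. Moreover, for a process $g$, the sum $\sum_i\langle y_i,g(\cdot,X_i)\rangle$ is unbiased for $E\int Sg\,dN$. This suggests choosing $g$ so that $Sg$ is close to $Z_\beta$.

Let $\bar X(t;\beta)$ be the sample version of $\bar x(t;\beta)$. Fix $\beta$, and let $\hat z_k$ be a given coordinate of $w\{X_k-\bar X(\cdot;\beta)\}$. Choose $g_1,\ldots,g_n$ in the range of $S$ to minimize
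$$\Big(\frac1n\sum_{k=1}^n\|\hat z_k-Sg_k\|_1\Big)^2+\frac1n\sum_{k=1}^n\langle g_k,Sg_k\rangle.\tag{4}$$
This is a strictly convex, finite-dimensional problem with no bandwidth. The corresponding coordinate of our estimating function is
$$\hat U(\beta)=\sum_{i=1}^n\langle y_i,g_i\rangle.$$
Let $\hat K(\beta)$ be the square root of the minimum in (4), summed over coordinates.

Since $\hat U$ need not be monotone, we solve $\hat U(\beta)=0$ by a damped iteration with rounding, in the spirit of Le Cam's discretization device. It uses the parameter set $\mathcal B=[-M,M]^p$ and the constants $\kappa$ and $B$ of Section 3. Put $\delta=\kappa/(4B^3)$ and $d_l=2M\sqrt p\,(1-2\delta)^l$, and let $\mathcal B_l$ be a maximal $\delta d_l$-separated subset of $\mathcal B$. Start from any $b_0\in\mathcal B_0$. To obtain $b_{l+1}$, add $\hat U(b_l)/B$ to $b_l$, shortening this step to length $2d_l$ if it is longer. Then project onto $\mathcal B$ and round to a nearest point of $\mathcal B_{l+1}$. Since $|b_{l+1}-b_l|\le3d_l$, the limit $\hat\beta=\lim_l b_l$ exists.

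## 3 Minimax Theory

Let $r(t)=r(t,X)$ be the event rate given the whole covariate path, so that $E[\int g\,dN\mid X]=\langle r,g\rangle$. Fix constants $M,\kappa>0$ and $B\ge2\exp(2M\sqrt p)$. We use the following conditions.

(C1) $|X(t)|\le1$ for all $t$, and $\int w(t)\operatorname{Var}X(t)\,dt\succeq\kappa I$.

(C2) Almost surely, $B^{-1}\le r\le B$ and $\operatorname{Var}(\int g\,dN\mid X)\le B\|g\|^2$ for all $g\in L_2[0,1]$.

(C3) $U$ has a zero $\beta(P)\in\mathcal B$.

Condition (C1) is the usual boundedness and nondegeneracy requirement. Together with (C2), it makes the zero in (C3) unique. Condition (C2) allows frailties with bounded variance and other forms of within-subject dependence. It also allows $r(t)$ to depend on the future of $X$, which is how feedback appears after conditioning on the path.

Let $\mathcal P$ be the class of laws with covariate law $Q$ that satisfy (C2) and (C3). Let $\mathcal M\subset\mathcal P$ consist of those that also satisfy (1). For either class, write
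$$\mathcal R(\cdot)=\inf_{\check\beta}\sup_{P}E|\check\beta-\beta(P)|,$$
where the infimum is over all estimators, including those that use $Q$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$, and the letters $c$ and $C$, involve positive constants that depend only on the constants in the assumed conditions.

For a scalar process $z$, define
$$K(z)=\inf_g\Big\{E\|z-Sg\|_1+\big(E\langle g,Sg\rangle\big)^{1/2}\Big\},$$
where $g$ ranges over all processes. For a vector process, sum $K$ over coordinates. Put
$$\rho=\sup_{\beta\in\mathcal B}K(Z_\beta),\qquad\hat\rho=n^{-1/2}+\sup_{\beta\in\mathcal B}\hat K(\beta).$$

**Theorem 3.1 (Minimax risk).** *For every $Q$ satisfying (C1), every $n\ge2$ and all fixed schedules,*
$$c\rho\le\mathcal R(\mathcal P)\le\sup_{P\in\mathcal P}E|\hat\beta-\beta(P)|\le C\rho.$$
*Moreover, $E\hat\rho^2\le C\rho^2$, and*
$$\sup_{P\in\mathcal P}\Pr\{|\hat\beta-\beta(P)|>x\hat\rho\}\le C/x^2\qquad(x>0).$$
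*The constants depend only on $(p,M,B,\kappa)$.*

The theorem places no condition on the number or spacing of the visits, or on the roughness of the paths. Its last inequality gives confidence balls whose radius has the order of the minimax risk.

The upper bound applies to $\mathcal M$ as well. A lower bound within $\mathcal M$ needs more work, because under (1) any function of $(t,X(t))$ can replace $X(t)$ in the estimating equation. The next condition says that all such functions fluctuate at least as much as $X$ does. For a random variable $\xi$, write $d(\xi)=\inf_{a\in\mathbb R}E|\xi-a|$.

(C4) Either $\alpha=\gamma=1$ (*jump type*), or $\alpha\in(0,1]$ and $\gamma=0$ (*fractional type*). There is a constant $L$ such that the following hold whenever $h=t-s>0$.

- (a) $E|X(t)-X(s)|\le Lh^\alpha$ and $E|X(t)-X(s)|^2\le Lh^{2\alpha-\gamma}$.
- (b) There is a jointly measurable $\chi_{st}=\chi_{st}(X)\in[0,1]$ with $E\chi_{st}^2\le Lh^\gamma$ such that, for all integrable $\xi_1=q_1(X(s))$ and $\xi_2=q_2(X(t))$,
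$$E\big[\chi_{st}|\xi_1-\xi_2|\big]\ge L^{-1}h^\alpha\{d(\xi_1)+d(\xi_2)\}.$$

It is enough that (b) hold for a subvector of $X$ that is independent of the other coordinates.

Appendix A.4 verifies (C4) in three cases.

- Finite-state Markov chains are of jump type if the initial law has full support and all transition rates lie between positive constants.
- A covariate that is redrawn from a fixed law at independent random times is of jump type if the chance of a redraw in an interval is comparable to its length. After rescaling, this covers the covariates simulated in [17].
- A bounded Lipschitz function of a stationary Gaussian process with correlation $\exp(-|t-s|^{2\alpha})$ is of fractional type. The case $\alpha=1/2$ is the Ornstein–Uhlenbeck diffusion.

We compare three schedules, indexed by an integer $J\ge1$. All random choices are independent.

- *Common.* Every subject is seen at $j/J$, $j=1,\ldots,J$.
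- *Jittered.* The $j$th visit is uniform on $(j/(J+1),(j+1)/(J+1))$, $j=1,\ldots,J$.
- *Paired.* Let $l_n=\lceil\log_2n\rceil$. Each subject draws a level $l\in\{0,\ldots,l_n\}$ with probability
$$\pi_l\propto(l+1)^{-2}+(l_n+1)^{-1}+(l_n-l+1)^{-2}.$$
Each of the $J$ equal periods of $[0,1]$ is cut into $2^l$ equal cells, and one cell per period is chosen at random. The subject is seen at both ends of each chosen cell, and so at most $2J$ times.

We also consider general random visits of the kind assumed in [17, 21].

(V) The schedules are i.i.d. and all $|I_{ij}|\ge s_0>0$. On $(1/2,1)$, the mean measure $E\sum_j\delta_{T_{1j}}$ has a density $f\ge f_0>0$.

For random schedules, the expectation in $\mathcal R$ includes the schedules.

**Theorem 3.2 (Rates within the model and optimal schedules).** *Let $w(t)=(1-|8t-5|)_+$, and suppose that (C1) and (C4) hold.*

*(i) Uniformly in $n\ge2$ and $J\ge1$, we have $\mathcal R(\mathcal M)\asymp\mathcal R(\mathcal P)\asymp n^{-1/2}+\varepsilon_{n,J}$, with $\varepsilon_{n,J}$ as follows.*

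| Covariate | Common | Jittered | Paired |
|---|---|---|---|
| Jump | $J^{-1}$ | $(nJ^2)^{-1/3}$ | $(nJ)^{-1/2}\log n$ |
| Fractional, $\alpha<1/2$ | $J^{-\alpha}$ | $(nJ^2)^{-\alpha/2}$ | $(nJ)^{-\alpha}$ |
| Fractional, $\alpha=1/2$ | $J^{-1/2}$ | $(nJ^2)^{-1/4}$ | $(nJ)^{-1/2}\log n$ |
| Fractional, $\alpha>1/2$ | $J^{-\alpha}$ | $(nJ^2)^{-\alpha/2}$ | $0$ |

*Under the common schedule, $\beta$ is not identified in $\mathcal M$.*

*(ii) Under (V), both risks have order $n^{-1/3}$ for jump type and $n^{-\alpha/2}$ for fractional type.*

*(iii) Consider any fixed or random schedules, independent of the $(N_i,X_i)$, with $\sum_iEJ_i\le2nJ$. Then $\mathcal R(\mathcal M)$ is at least a constant times the rate of the paired schedule.*

*The estimator $\hat\beta$ attains all the rates in (i) and (ii).*

We remark that the placement of the visits matters far more than their number. For a jump covariate, the root-$n$ rate requires $J$ of order $n^{1/2}$ on a common grid, $n^{1/4}$ with jittered visits, and $\log^2n$ with paired visits. A short interval locates its events precisely but rarely contains one, and the paired schedule makes this trade-off at every time scale. Neither the paired schedule nor $\hat\beta$ depends on $(\alpha,\gamma)$.

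## 4 Root-$n$ Inference and a Covariance Estimator

In this section the schedules are i.i.d. from a law that does not depend on $n$. Let $\mathcal G$ be the $\sigma$-field generated by $(t,X(t))$, by $(t,X(\cdot\wedge t))$, or by $(t,X)$, according as model (1), (2) or (3) is assumed. With true values $(\beta_0,\lambda_0)$, each model reads
$$E[r\mid\mathcal G]=\mu_0,\qquad\mu_0(t)=\lambda_0(t)e^{\beta_0^\top X(t)},\tag{5}$$
where the conditional expectation is under $dt\otimes Q$.

Let $\mathcal H$ be the space of functions $z=EW$, where $W=W(V_1)$ is a random function with $P_1W=W$ and $E\|W\|^2<\infty$. Let $W_z$ be the representative with the smallest $E\|W\|^2$, and denote this minimum by $\|z\|_{\mathcal H}^2$. Under (V), a Lipschitz function $z$ that vanishes outside $(1/2,1)$ is represented by
$$W(t)=-\sum_{j:\,1/2<T_{1j}<1}1\{t\le T_{1j}\}\,\frac{\dot z(T_{1j})}{f(T_{1j})},\tag{6}$$
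so that $\|z\|_{\mathcal H}\lesssim\|\dot z\|$.

We call an $\mathbb R^p$-valued, $\mathcal G$-measurable process $z$ a *smooth instrument* if
$$E\|z\|_{\mathcal H}^2<\infty,\qquad E[z(t)\mu_0(t)]=0\ \text{ for a.e. }t,\qquad\Omega=E\int zX^\top\mu_0\,dt\ \text{ is nonsingular}.$$

For a chosen $\mathbb R^p$-valued, $\mathcal G$-measurable process $H$, define
$$s(t;\beta)=Ee^{\beta^\top X(t)},\qquad\bar h(t;\beta)=E[H(t)e^{\beta^\top X(t)}]/s(t;\beta),$$
and let $\hat s$ and $\bar H$ be their sample versions. With $G=(I+S)^{-1}$, let $\tilde\beta$ solve
$$\tilde U(\beta)=\sum_{i=1}^n\big\langle y_i,G\{H_i-\bar H(\cdot;\beta)\}\big\rangle=0.\tag{7}$$
The functions $Gy_i$ are step functions on the pooled visit grid, and they are computed once by a matrix inversion.

To estimate the variance, put $\hat m=G\sum_iy_i$ and $\tilde z_i=H_i-\bar H(\cdot;\tilde\beta)$, and define
$$\hat\Omega=\langle\hat m,\partial_\beta\bar H(\cdot;\tilde\beta)\rangle,\qquad\hat\psi_i=n\langle y_i,G\tilde z_i\rangle-\big\langle\hat m,\ \tilde z_ie^{\tilde\beta^\top X_i}/\hat s(\cdot;\tilde\beta)\big\rangle.$$
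Group the subjects by schedule, using deterministic nested partitions that have $o(n)$ cells and together generate the Borel sets of the schedule space. Let $\hat\Sigma=n^{-1}\sum_i(\hat\psi_i-\bar\psi_i)^{\otimes2}$, where $\bar\psi_i$ is the mean of the $\hat\psi_k$ in the group of subject $i$.

**Theorem 4.1 (Asymptotic normality and variance estimation).** *Suppose that (C1), (C2) and (5) hold, with $\beta_0$ interior to $\mathcal B$. Suppose that $H$ vanishes outside an interval contained in the support of the visit times, and that $z=H-\bar h(\cdot;\beta_0)$ is a smooth instrument. Then, with probability tending to one, (7) has a unique solution $\tilde\beta$ in a fixed neighborhood of $\beta_0$, and*
$$\sqrt n(\tilde\beta-\beta_0)\to_dN\big(0,\Omega^{-1}\Sigma(\Omega^{-1})^\top\big).$$
*Here $\Sigma=E\operatorname{Var}(\psi\mid V)$ and $\psi=\int W_z\,dN-\int z\mu_0\,dt$. Furthermore, $\hat\Omega\to_p\Omega$ and $\hat\Sigma\to_p\Sigma$.*

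Using a single group gives an asymptotically conservative variance estimator. The main application is to model (2), which includes the Andersen–Gill model with feedback.

**Corollary 4.2 (Moving-average instrument).** *Suppose that (C1), (C2), (V) and model (2) hold, with $w$ as in Theorem 3.2 and $\beta_0$ interior to $\mathcal B$. Let*
$$H(t)=\frac{w(t)}{\ell}\int_{t-\ell}^tX(s)\,ds,$$
*where $\ell>0$ is fixed and sufficiently small. If $\bar h(\cdot;\beta_0)$ is Lipschitz, then the conclusions of Theorem 4.1 hold, with uniqueness in all of $\mathcal B$. The Lipschitz condition holds if $X$ is stationary, satisfies (C4)(a) with $\alpha=1$, or is an Itô process with bounded coefficients.*

We next show that smooth instruments are the only source of regular root-$n$ estimators. Fix a law in model (5) under which $N$ is Poisson given $X$, with $2/B\le r\le B/2$ and $\beta_0$ interior to $\mathcal B$. Consider the conditionally Poisson submodels with rates
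$$r_\epsilon=r+\epsilon u^\perp+\mu_0\big\{e^{\epsilon(v^\top X+a)}-1\big\}.\tag{8}$$
Here $v\in\mathbb R^p$, $a$ is a bounded function of $t$, and $u^\perp$ is a bounded process with $E[u^\perp\mid\mathcal G]=0$. These laws satisfy (5) with coefficient $\beta_0+\epsilon v$. An estimator $\check\beta$ is *regular* if, under $\epsilon=n^{-1/2}$, the sequence $\sqrt n(\check\beta-\beta_0-\epsilon v)$ converges in distribution to a law that is the same for all these submodels.

**Theorem 4.3 (Necessity).** *Suppose that (C1) holds. If a regular estimator exists at such a law, then a smooth instrument exists. If the visit times have support $[0,1]$, the converse also holds.*

This explains the gap between (1) and (2). Under (2), one may smooth the past of a rough covariate. Under (1), the instrument must be a function of the current value, and it inherits the roughness.

## 5 An Example with Feedback

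Let $N$ be a unit-rate Poisson process. Let $X(t)=1\{\zeta<t\}$ indicate that a treatment has started, where, given $N$, the starting time $\zeta$ has hazard $1+1\{N(t-)\ge1\}$. Events make treatment more likely, but treatment has no effect on events. The Andersen–Gill model therefore holds with $\beta_0=0$. Each subject has one visit, uniform on $(1/2,1)$.

**Proposition 5.1.** *In this example, the maximizer $\hat\beta_{\rm ML}\in[-M,M]$ of the working Poisson likelihood of [17] satisfies $\liminf_n|\hat\beta_{\rm ML}|>0$ almost surely. The conditions of Corollary 4.2 hold for $B$ large enough.*

The likelihood estimator thus reports a treatment effect that does not exist, and no variance correction can repair this. The solution of (7) is root-$n$ consistent from the same visits.

## 6 Discussion and Concluding Remarks

Models (1)–(3) are handled by one estimator when event times are known, but panel counts separate them. The working likelihood is justified under (3). Under (2), random visits and a smoothed covariate history restore root-$n$ inference. Under (1), the attainable accuracy depends jointly on the roughness of the covariate and on the schedule, and closely spaced visits recover most of the loss for jump and diffusion covariates.

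The results have several limitations. The covariates must be recorded continuously over the window used, including after a subject's last visit. Visits that depend on covariates or past counts are not covered. For a general covariate law and schedule, the lower bound of Theorem 3.1 is proved over $\mathcal P$, and the risk over $\mathcal M$ may be smaller. The constants in that theorem are not optimized, and we do not claim that $\tilde\beta$ is efficient. Finally, the paired schedule presumes that events can be detected without delay. Extensions to informative visits and detection delays would be useful.

## Appendix A Proofs of the Minimax and Asymptotic Results

Write $m(t)=Er(t)$, $r_k=r(\cdot,X_k)$ and $\bar r=n^{-1}\sum_kr_k$. For $\beta\in\mathcal B$, the process
$$r^{\beta}(t)=e^{\beta^\top X(t)}/Ee^{\beta^\top X(t)}$$
takes values in $[2/B,B/2]$. Let $\operatorname{Var}_\beta$ denote variance under the law tilted by $r^\beta(t)$. Then $-\dot U(\beta)=\int wm\operatorname{Var}_\beta X(t)\,dt$, so (C1) and (C2) give
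$$\kappa B^{-2}I\preceq-\dot U(\beta)\preceq BI\qquad(\beta\in\mathcal B).\tag{A.1}$$
For a smooth map $F$ on $\mathcal B$ and a continuous seminorm $\|\cdot\|_*$, the fundamental theorem of calculus in each coordinate gives
$$\sup_{\beta\in\mathcal B}\|F(\beta)\|_*\le C\sum_{e\in\{0,1\}^p}\int_{\mathcal B}\|\partial^eF(\beta)\|_*\,d\beta.\tag{A.2}$$

### A.1 Three lemmas

**Lemma 1.** *Let $\mathcal U$ be the set of processes $u$ with $|u|\le1$ and $E\langle u,Su\rangle\le1$. Then $K(z)=\max_{u\in\mathcal U}E\langle u,z\rangle$. Consequently, for any processes $W_i$ with $P_iW_i=W_i$,*
$$K(z)\le E\Big\|z-\sum_iW_i\Big\|_1+\Big(\sum_iE\|W_i\|^2\Big)^{1/2}.\tag{A.3}$$

*Proof.* For $u\in\mathcal U$, split $z=(z-Sg)+Sg$ and use the Cauchy–Schwarz inequality. This gives $E\langle u,z\rangle\le K(z)$.

Conversely, $K$ is a seminorm bounded by $E\|\cdot\|_1$. By the Hahn–Banach theorem, some linear functional dominated by $K$ equals $K(z)$ at $z$. It is represented by a process $u$ with $|u|\le1$. Since $E\langle u,Su\rangle\le K(Su)\le(E\langle u,Su\rangle)^{1/2}$, we have $u\in\mathcal U$.

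Inequality (A.3) follows from $\langle u,W_i\rangle=\langle P_iu,W_i\rangle$ and $\sum_i\|P_iu\|^2=\langle u,Su\rangle$. ∎

The next lemma allows data-dependent weights without sample splitting. Let $\mathcal E$ be the $\sigma$-field generated by the schedules and the symmetric functions of $X_1,\ldots,X_n$.

**Lemma 2.** *Let $g_1,\ldots,g_n\in L_2[0,1]$ depend on the schedules and the covariate paths, in such a way that permuting the paths permutes the $g_k$ accordingly. Under (C2),*
$$E\bigg[\Big(\sum_i\langle y_i,g_i\rangle-\frac1n\sum_k\langle r_k,Sg_k\rangle\Big)^2+\sum_i\langle y_i,g_i\rangle^2\,\bigg|\,\mathcal E\bigg]\le\frac Cn\sum_k\langle g_k,Sg_k\rangle.$$

*Proof.* Put $a_{ik}=\langle r_k,P_ig_k\rangle$, so that $a_{ik}^2\le B^2\|P_ig_k\|^2$. Given all paths and schedules, the variables $\langle y_i,g_i\rangle$ are independent, with means $a_{ii}$ and variances at most $B\|P_ig_i\|^2$.

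Given $\mathcal E$, the paths are assigned to the schedules by a uniform random permutation $\pi$. Hence
$$E\Big[\sum_i\|P_ig_i\|^2\,\Big|\,\mathcal E\Big]=\frac1n\sum_{i,k}\|P_ig_k\|^2=\frac1n\sum_k\langle g_k,Sg_k\rangle.$$
The statistic $\sum_ia_{i\pi(i)}$ has mean $n^{-1}\sum_{i,k}a_{ik}=n^{-1}\sum_k\langle r_k,Sg_k\rangle$. By Hoeffding's formula [9], its variance is $(n-1)^{-1}$ times the sum of squares of the doubly centered array. This is at most $(n-1)^{-1}\sum_{i,k}a_{ik}^2$. Combining these bounds proves the lemma. ∎

**Lemma 3.** *Consider two laws with covariate law $Q$ under which $N$ is conditionally Poisson, with rates $r',r''\in[1/B,B]$ and targets $\beta',\beta''$. Suppose that $E\langle r'-r'',S(r'-r'')\rangle\le1/B$, where the expectation includes the schedules if they are random. Then every estimator has error at least $|\beta'-\beta''|/2$ with probability at least $1/(4e)$ under one of the two laws.*

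*Proof.* The Kullback–Leibler divergence between Poisson laws with means $a$ and $b$ is at most $(a-b)^2/b$. The divergence between the two laws of the data is therefore at most
$$B\,E\sum_{i,j}\frac1{|I_{ij}|}\Big(\int_{I_{ij}}(r'-r'')\Big)^2=B\,E\langle r'-r'',S(r'-r'')\rangle\le1.$$
When the divergence is at most one, every test has an error probability of at least $e^{-1}/4$ [19, Theorem 2.2]. Apply this to the test that selects the target nearer to the estimator. ∎

### A.2 Proof of Theorem 3.1

Let $z$ be the first coordinate of $Z_0$. Since $S\preceq nI$ and $|z|\le2$, the process $z/(2\sqrt n)$ belongs to $\mathcal U$. Also $E\|z\|^2\ge\kappa^2$, by (C1) and the Cauchy–Schwarz inequality. Lemma 1 thus gives $\rho\gtrsim n^{-1/2}$.

**Step 1. Error of the estimating function.** Applying (A.2) to the centered sample means of $e^{\beta^\top X(t)}$ and $X(t)e^{\beta^\top X(t)}$ gives
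$$E\sup_\beta\|\bar X(\cdot;\beta)-\bar x(\cdot;\beta)\|^2\le C/n.\tag{A.4}$$
Put $U_n(\beta)=n^{-1}\sum_k\langle r_k,w\{X_k-\bar X(\cdot;\beta)\}\rangle$ and $D_n=\sup_\beta|U_n(\beta)-U(\beta)|$. Then
$$D_n\le\Big|\frac1n\sum_k\langle r_k,wX_k\rangle-E\langle r,wX\rangle\Big|+\|\bar r-m\|+B\sup_\beta\|\bar X-\bar x\|,$$
so $ED_n^2\le C/n$.

The minimizer of (4) is unique, so it has the permutation property in Lemma 2. Furthermore, $|n^{-1}\sum_k\langle r_k,Sg_k-\hat z_k\rangle|\le B\hat K(\beta)$. Hence, for each $\beta\in\mathcal B$,
$$E\big[|\hat U(\beta)-U(\beta)|^2\mid\mathcal E\big]\le\eta^2,\qquad\eta=C(\hat\rho+D_n).\tag{A.5}$$

**Step 2. Size of $\hat\rho$.** Work with one coordinate. Choose a process $g$ whose cost in the definition of $K(Z_0)$ is at most $2\rho$. Setting $g=0$ on the event $\|Z_0-Sg\|_1>2$ does not increase this cost, so we may assume $\|Z_0-Sg\|_1\le2$.

The function $Z_\beta-Z_0$ is nonrandom, and $K(Z_\beta-Z_0)\le2\rho$. By Jensen's inequality, some nonrandom $g_\beta$ has cost at most $3\rho$ for it.

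Insert $g_k=g(\cdot,X_k)+g_\beta$ in (4). Projecting these functions onto the range of $S$ leaves the criterion unchanged. The square root of the minimum is therefore at most
$$\frac1n\sum_k\|(Z_0-Sg)(\cdot,X_k)\|_1+\Big(\frac1n\sum_k\langle g,Sg\rangle(X_k)\Big)^{1/2}+3\rho+\sup_\beta\|\bar X-\bar x\|.$$
This bound does not involve $\beta$, and its second moment is at most $C(\rho^2+n^{-1})$. Thus $E\hat\rho^2\le C\rho^2$.

**Step 3. The iteration.** Write $\beta_0=\beta(P)$. By (A.1), for $b\in\mathcal B$,
$$|U(b)|/B\le|b-\beta_0|,\qquad|b+U(b)/B-\beta_0|\le(1-4\delta)|b-\beta_0|.$$
Suppose that $|b_l-\beta_0|\le d_l$ and $|\hat U(b_l)-U(b_l)|\le B\delta d_l$. Then the step is not shortened. Projection does not increase the distance to $\beta_0$, and rounding adds at most $\delta d_l$. Hence $|b_{l+1}-\beta_0|\le(1-2\delta)d_l=d_{l+1}$.

We have $|b_0-\beta_0|\le d_0$, and at most $(1+2/\delta)^p$ points of $\mathcal B_k$ lie within $d_k$ of $\beta_0$. A union bound and (A.5) give
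$$\Pr(|b_l-\beta_0|>d_l\mid\mathcal E)\le C\sum_{k<l}\eta^2/d_k^2\le C\eta^2/d_l^2.$$
Since $|\hat\beta-b_l|\le Cd_l$, it follows that $\Pr(|\hat\beta-\beta_0|>x\mid\mathcal E)\le C\eta^2/x^2$ for all $x>0$.

Integrating this tail bound gives $E|\hat\beta-\beta_0|\le CE\eta\le C\rho$. Replacing $x$ by the $\mathcal E$-measurable quantity $x\hat\rho$, and using $\eta/\hat\rho\le C(1+\sqrt nD_n)$, gives the confidence statement.

**Step 4. The lower bound.** The map $\beta\mapsto K(Z_\beta)$ is $C$-Lipschitz and bounded by $2p$. So there is a $\beta'\in\mathcal B$, at distance at least $c_1\rho$ from the boundary, with $K(Z_{\beta'})\ge\rho/2$. Let $u\in\mathcal U$ attain the maximum in Lemma 1 for the coordinate of $Z_{\beta'}$ with the largest $K$.

Take $r'=r^{\beta'}$ and $r''=r'+\epsilon u$, with a constant $\epsilon\le1/B$. The target under $r'$ is $\beta'$. The function $U''$ belonging to $r''$ satisfies $U''(\beta')=\epsilon E\langle u,Z_{\beta'}\rangle$, and hence
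$$\epsilon\rho/(2p)\le|U''(\beta')|\le\epsilon\rho.$$
If $\epsilon$ is small, (A.1) gives $(b-\beta')^\top U''(b)<0$ on the sphere $|b-\beta'|=c_1\rho$. Since $U''$ is the gradient of a concave function, it has a zero $\beta''$ inside this sphere. Both conditionally Poisson laws therefore lie in $\mathcal P$. By (A.1) again, $|\beta''-\beta'|\ge\epsilon\rho/(2pB)$. Lemma 3 completes the proof. ∎

### A.3 Proof of Theorem 3.2

Since $\mathcal M\subset\mathcal P$, it suffices to prove the upper bounds over $\mathcal P$ and the lower bounds over $\mathcal M$.

**Step 1. Reduction of the upper bounds.** By Theorem 3.1 and (A.2), it suffices to bound $EK(z)$, where the expectation is over the schedules and $z$ is a coordinate of some $\partial^eZ_\beta$. The derivatives of $\bar x$ are smooth functions of expectations of Lipschitz functions of $X(t)$. They therefore change by at most $CE|X(t)-X(s)|$ between $s$ and $t$. Thus $z$ is bounded, vanishes outside $(1/2,3/4)$, and satisfies (C4)(a), uniformly in $\beta$.

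Suppose that the schedules are i.i.d. and that $W=W(V_1,X)$ satisfies $P_1W=W$. Apply (A.3) with $W_i=W(V_i,X)/n$. Given $X$, these functions are independent, so
$$EK(z)\le E\big\|z-E[W\mid X]\big\|_1+2\big(E\|W\|^2/n\big)^{1/2}.\tag{A.6}$$

**Step 2. Choice of $W$.** For the common schedule, $W=P_1z$ gives $K(z)\lesssim J^{-\alpha}+n^{-1/2}$.

For the jittered schedule, extend $z$ by zero and put $z_h(t)=h^{-1}\int_{t-h}^tz$, with $h\le1/4$. Then $z_h$ vanishes outside $(1/2,1)$, and
$$E\|z-z_h\|_1\lesssim h^\alpha,\qquad E\|\dot z_h\|^2\lesssim h^{2\alpha-\gamma-2}.$$
Let $t_j=j/(J+1)$. On the $j$th visit interval, let $W$ equal
$$a_j=z_h(t_{j+1})-\dot z_h(T_{1j})/(J+1),$$
and put $a_{J+1}=0$. Then $E[a_j\mid X]=z_h(t_j)$ for $1\le j\le J+1$.

For $t\in(t_j,t_{j+1}]$ with $j\ge1$, we have $W(t)=a_j1\{t\le T_{1j}\}+a_{j+1}1\{t>T_{1j}\}$. Independence of the visits gives
$$E[W(t)\mid X]=z_h(t_{j+1})-\int_t^{t_{j+1}}\dot z_h=z_h(t).$$
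For $t\le t_1$, both $E[W(t)\mid X]$ and $z_h(t)$ are zero. Each visit interval has length at most $2/(J+1)$, so $E\|W\|^2\lesssim1+J^{-2}E\|\dot z_h\|^2$. Therefore
$$EK(z)\lesssim n^{-1/2}+h^\alpha\{1+(nJ^2h^{2+\gamma})^{-1/2}\}.$$
Taking $h=(nJ^2)^{-1/(2+\gamma)}/4$ gives the stated rate. Under (V), applying (6) to $z_h$ gives the same bound with $J=1$.

For the paired schedule, let $A_l$ be the operator that averages over the cells of level $l$. Put $z_0=A_0z$ and $z_l=(A_l-A_{l-1})z$. For a subject of level $l$, let $W=2^lz_l/\pi_l$ on the chosen cells, and let $W=0$ elsewhere. Then $P_1W=W$ and $E[W\mid X]=A_{l_n}z$. The first term of (A.6) is $O((nJ)^{-\alpha})$. With $\theta=2\alpha-\gamma$,
$$E\|W\|^2=\sum_{l=0}^{l_n}\frac{2^lE\|z_l\|^2}{\pi_l}\lesssim1+J^{-\theta}\sum_{l=1}^{l_n}\frac{2^{l(1-\theta)}}{\pi_l}.$$
The normalizing constant of $\pi_l$ is bounded. Bounding $\pi_l$ below by its first, second or third term shows that the last sum is $O(1)$ if $\theta>1$, $O(\log^2n)$ if $\theta=1$, and $O(n^{1-\theta})$ if $\theta<1$. This gives the last column of the table.

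**Step 3. Constructing alternatives within model (1).** For random schedules, define $\mathcal U$ with $ES$ in place of $S$. Let $\mathcal G$ be generated by $(t,X(t))$. For a $\mathcal G$-measurable process $q$, put $D(q)=\int d(q(t))\,dt$. We claim that $\mathcal R(\mathcal M)\gtrsim\sigma$ whenever $\sigma\le1$ and
$$\sup_{u\in\mathcal U}E\langle u,q\rangle\ge\sigma D(q)\quad\text{for every }\mathcal G\text{-measurable process }q.\tag{A.7}$$

Take $\beta=(c\sigma,0,\ldots,0)^\top\in\mathcal B$, with $c$ so small that $\Delta=B(r^\beta-1)$ satisfies $|\Delta|\le\sigma$. Since $E\Delta(t)=0$ for each $t$, we have $E\langle\Delta,q\rangle\le\sigma D(q)$ for every $q$.

The set $\{E[u\mid\mathcal G]:u\in\mathcal U\}$ is convex and weakly compact in $L_2(\mathcal G)$. By (A.7), no $q$ separates $\Delta$ from this set. Hence $\Delta=E[u\mid\mathcal G]$ for some $u\in\mathcal U$. The rates $1$ and $1+u/B$ then satisfy (1) exactly, with coefficients $0$ and $\beta$. Lemma 3 proves the claim.

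If (C4)(b) holds only for an independent subvector, apply this step and the next to that subvector and set the other coefficients to zero. By independence, (1) then holds for the full vector.

**Step 4. Verifying (A.7).** The choice $u=n^{-1/2}\operatorname{sign}(q)$ shows that $\sigma=n^{-1/2}$ is always allowed.

Next, let $1/(2h)$ be an integer, and cut $[0,1]$ into blocks of length $2h$. For $t$ in the first half of a block, put
$$u_h(t)=-u_h(t+h)=\chi_{t,t+h}\operatorname{sign}\{q(t)-q(t+h)\}.$$
Then $|u_h|\le1$, and $u_h$ integrates to zero over each block. An interval $I$ meets at most two blocks without containing them. So (C4)(b) and Minkowski's inequality give
$$E\langle u_h,q\rangle\ge L^{-1}h^\alpha D(q),\qquad\Big\{E\Big(\int_Iu_h\Big)^2\Big\}^{1/2}\le\sqrt L\,h^{\gamma/2}\min(|I|,4h).\tag{A.8}$$

For the common schedule, take $h=1/(2J)$. Then $Su_h=0$, which gives $\sigma\asymp J^{-\alpha}$. Repeating Step 3 with $\{u:|u|\le1,\ Su=0\}$ in place of $\mathcal U$ gives two laws in $\mathcal M$ with different coefficients and the same distribution of the data.

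For the jittered schedule, $E\sum_j|I_{1j}|^{-1}\lesssim J^2$. Indeed, $(J+1)|I_{11}|\ge1$, and each later $(J+1)|I_{1j}|$ is a sum of two independent uniform variables, whose reciprocal is integrable. By (A.8), $E\langle u_h,Su_h\rangle\lesssim nJ^2h^{2+\gamma}$. So $u_h\in\mathcal U$ for some $h\asymp(nJ^2)^{-1/(2+\gamma)}$, and $\sigma\asymp h^\alpha$. Under (V), the same argument applies with $J=1$.

Finally, consider arbitrary schedules with at most $\nu=2nJ$ visits in expectation. Let $h_l=2^{-l}$, and let $l$ range over the positive integers with $h_l^{1+\gamma}\ge1/\nu$. Put
$$u=c\,\nu^{-1/2}\sum_lh_l^{-(1+\gamma)/2}u_{h_l}.$$
The coefficients form a geometric sequence whose largest term is at most $c$, so $|u|\le Cc$. By (A.8), for every interval $I$,
$$\Big\{E\Big(\int_Iu\Big)^2\Big\}^{1/2}\le Cc\,\nu^{-1/2}\sum_lh_l^{-1/2}\min(|I|,4h_l)\le Cc\,(|I|/\nu)^{1/2}.$$
Thus each visit interval contributes at most $C^2c^2/\nu$ to $E\langle u,Su\rangle$, whatever its length and position. For small $c$, we have $u\in\mathcal U$. Then (A.7) holds with
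$$\sigma\asymp\nu^{-1/2}\sum_lh_l^{\alpha-(1+\gamma)/2}.$$
This has order $\nu^{-1/2}\log\nu$ for jump type and for fractional type with $\alpha=1/2$. It has order $\nu^{-\alpha}$ for fractional type with $\alpha<1/2$. Together with $\sigma=n^{-1/2}$, this proves (iii) and the remaining lower bounds in (i). ∎

### A.4 Verification of Condition (C4)

Part (a) is immediate in all three examples, so we check (b).

For the Markov chain, let $\chi_{st}=1$ if $X(s)\ne X(t)$, and let $\chi_{st}=h$ otherwise. Then $E\chi_{st}^2\lesssim h$. The left side of (b) is at least $ch\sum_{x,x'}|q_1(x)-q_2(x')|$, which suffices.

For the redrawn covariate, let $\chi_{st}$ be the conditional probability, given $X$, of a redraw between $s$ and $t$. Then $E\chi_{st}^2\le E\chi_{st}\asymp h$. Given a redraw, $\xi_1$ and $\xi_2$ are independent with unchanged marginals. Their mean distance is then at least $\max\{d(\xi_1),d(\xi_2)\}$.

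In the Gaussian case, take $\chi_{st}=1$. We use the rotation argument of Kindler and O'Donnell [12]. Let $Y$ be the standardized Gaussian process, write $\xi_1=q(Y(s))$, and let $Y'$ be a conditionally independent copy of $Y(s)$ given $Y(t)$. Then
$$E|q(Y(s))-q(Y')|\le2E|\xi_1-\xi_2|.$$
The correlation of $Y(s)$ and $Y'$ is $\exp(-2h^{2\alpha})=\cos\vartheta$, where $ch^\alpha\le\vartheta\le\pi/2$.

Two orthogonal unit vectors in $\mathbb R^3$ can be joined by at most $\pi/\vartheta$ steps of angle $\vartheta$. To see this, choose $k$ with $k\vartheta\in[\pi/4,\pi/2]$ and pass through a vector at angle $k\vartheta$ from both. Project a standard Gaussian vector onto the vectors of this chain. The two end projections are independent, so the triangle inequality gives
$$d(\xi_1)\le(\pi/\vartheta)E|q(Y(s))-q(Y')|\lesssim h^{-\alpha}E|\xi_1-\xi_2|.$$
The same bound holds for $d(\xi_2)$. ∎

### A.5 Proof of Theorem 4.1

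Let $A=EP_1$, and let $\overline{\mathcal H}$ be the closure of $\mathcal H$ in $L_2[0,1]$. The map $W\mapsto EW$ has adjoint $g\mapsto P_1g$. Hence $W_{Ag}=P_1g$, and the functions $Ag$ are dense in $(\mathcal H,\|\cdot\|_{\mathcal H})$.

If $v\perp\mathcal H$, then $\langle v,Av\rangle=0$, so $P_1v=0$ almost surely. This has two consequences. First, $P_1g\in\overline{\mathcal H}$ almost surely for each $g$. Second, $\int_0^tv=0$ for all $t$ in the support of the visit times. So $v$ vanishes a.e. on the interval $\mathcal I$ that carries $H$, and $L_2(\mathcal I)\subset\overline{\mathcal H}$.

We will repeatedly use the identity $\|Gg\|^2+\langle Gg,SGg\rangle=\langle g,Gg\rangle$, whose right side is at most $\|g\|^2$.

**Lemma 4.** *(a) If $\xi_n$ is a tight sequence of random elements of $\overline{\mathcal H}$, then $\langle\xi_n,G\xi_n\rangle\to_p0$.*

*(b) For nonrandom $z\in\mathcal H$, the quantity*
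$$E\Big[n\|Gz\|^2+\frac1n\sum_i\|nP_iGz-W_z(V_i)\|^2\Big]$$
*is at most $C\|z\|_{\mathcal H}^2$ and tends to zero.*

*Proof.* For $z\in\mathcal H$, put $W_i=W_z(V_i)$ and $\bar W=n^{-1}\sum_iW_i$. Then
$$\langle z,Gz\rangle=\langle z-\bar W,Gz\rangle+\frac1n\sum_i\langle W_i,P_iGz\rangle.$$
The Cauchy–Schwarz inequality and the identity above give $\langle z,Gz\rangle\le\|z-\bar W\|^2+n^{-2}\sum_i\|W_i\|^2$. Thus $nE\langle z,Gz\rangle\le2\|z\|_{\mathcal H}^2$, which implies the bound in (b).

It also shows that the contractions $G^{1/2}$ tend to zero in probability at each point of $\mathcal H$. They therefore do so uniformly on compact subsets of $\overline{\mathcal H}$. This proves (a).

By the bound in (b) and density, it remains to prove the limit for $z=Ag$. Put $\xi_n=n^{-1/2}\sum_i(A-P_i)g$, so that $nGz=g-Gg+\sqrt nG\xi_n$. The random variable in (b) is then at most $4\|g\|^2/n+2\langle\xi_n,G\xi_n\rangle$. The sequence $\xi_n$ is tight by the central limit theorem in Hilbert space, and it has bounded fourth moments. Part (a) and uniform integrability finish the proof. ∎

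Let $\phi$ be an $\mathcal E$-measurable element of $L_2[0,1]$. Lemma 2 with $g_k=G\phi$, together with $SG=I-G$, gives
$$E\Big[\langle\hat m-m,\phi\rangle^2+\sum_i\langle y_i,G\phi\rangle^2\,\Big|\,\mathcal E\Big]\le C\big\{\langle\phi,G\phi\rangle+\|\bar r-m\|^2\|\phi\|^2\big\}.\tag{A.9}$$

**Step 1. Expansion at $\beta_0$.** Write $z_i=z(\cdot,X_i)$ and $\phi_n=\sqrt n\{\bar H(\cdot;\beta_0)-\bar h(\cdot;\beta_0)\}$. Then
$$\sqrt n\,\tilde U(\beta_0)=n^{-1/2}\sum_i\int nP_iGz_i\,dN_i-\langle\hat m,\phi_n\rangle.$$

Given the schedules, the terms of the first sum are independent. By (5), $E\langle r,z\rangle=0$. The conditional mean of the first term on the right is therefore $-\sqrt n\,E[\langle r,Gz\rangle\mid V_1,\ldots,V_n]$. This is $o_p(1)$, by Lemma 4(b) and dominated convergence over $X$.

After centering, we may replace $nP_iGz_i$ by $W_{z_i}(V_i)$. Indeed, by (C2), the resulting error has second moment at most $Cn^{-1}\sum_iE\|nP_iGz_i-W_{z_i}(V_i)\|^2$, which tends to zero for the same reasons.

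Next,
$$\phi_n=n^{-1/2}\sum_kz_ke^{\beta_0^\top X_k}\big/\hat s(\cdot;\beta_0).$$
The numerator is a normalized sum of centered i.i.d. elements of $L_2(\mathcal I)$, and so it is tight. The factor $1/\hat s$ is bounded and converges to $1/s$ in measure, in probability. Replacing $\hat s$ by $s$ therefore changes $\phi_n$ by $o_p(1)$ in $L_2$. By (A.9) and Lemma 4(a), $\langle\hat m-m,\phi_n\rangle=o_p(1)$. Since $m=\lambda_0s(\cdot;\beta_0)$, we conclude that
$$\sqrt n\,\tilde U(\beta_0)=n^{-1/2}\sum_i\{\psi_i-E[\psi_i\mid V_i]\}+o_p(1).\tag{A.10}$$

**Step 2. The derivative.** By the law of large numbers and (A.2), each $\beta$-derivative of $\bar H$ converges in probability to that of $\bar h$, in $L_2$ and uniformly on $\mathcal B$. For each derivative, the limits form a compact subset of $L_2(\mathcal I)$. Apply (A.9) to these derivatives, and use (A.2) and Lemma 4(a). With $\Omega(\beta)=\langle m,\partial_\beta\bar h(\cdot;\beta)\rangle$, this gives
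$$\sup_\beta\big|\partial_\beta\tilde U(\beta)+\Omega(\beta)\big|\to_p0,\qquad\sup_\beta\sum_i\big|\langle y_i,G\partial_\beta\bar H(\cdot;\beta)\rangle\big|^2\to_p0.\tag{A.11}$$

The matrix $\Omega(\beta)$ is continuous, and $\Omega(\beta_0)=\Omega$. Hence, with probability tending to one, $\beta\mapsto\beta+\Omega^{-1}\tilde U(\beta)$ is a contraction of a small fixed ball around $\beta_0$ into itself. Its fixed point satisfies $\sqrt n(\tilde\beta-\beta_0)=\Omega^{-1}\sqrt n\,\tilde U(\beta_0)+o_p(1)$. Asymptotic normality follows from (A.10), and $\hat\Omega\to_p\Omega$ follows from (A.11).

**Step 3. The estimated influence terms.** We show that
$$n^{-1}\sum_i|\hat\psi_i-\psi_i|^2\to_p0.\tag{A.12}$$
As in Step 1, $n\langle y_i,Gz_i\rangle$ approximates $\int W_{z_i}(V_i)\,dN_i$ in empirical mean square. Replacing $z_i$ by $\tilde z_i$ introduces an empirical mean square error of at most
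$$2\sum_i|\langle y_i,G\phi_n\rangle|^2+2n|\tilde\beta-\beta_0|^2\sup_\beta\sum_i|\langle y_i,G\partial_\beta\bar H(\cdot;\beta)\rangle|^2.$$
This is $o_p(1)$ by (A.9) and (A.11).

For the second term of $\hat\psi_i$, put $\hat F_k(\beta)=\{H_k-\bar H(\cdot;\beta)\}e^{\beta^\top X_k}/\hat s(\cdot;\beta)$. Define $F_k(\beta)$ in the same way with $\bar h$ and $s$. For each $e$, the average $n^{-1}\sum_k\|\partial^e\hat F_k-\partial^eF_k\|^2$ tends to zero in probability, uniformly in $\beta$. Also, by Lemma 4(a) and dominated convergence, $E\int_{\mathcal B}\langle\partial^eF_1,G\partial^eF_1\rangle\,d\beta\to0$.

After the covariate paths are listed in a fixed measurable order, each $\partial^e\hat F_k(\beta)$ is $\mathcal E$-measurable. We can therefore average (A.9) over $k$ and apply (A.2), obtaining
$$\sup_\beta\frac1n\sum_k|\langle\hat m-m,\hat F_k(\beta)\rangle|^2\to_p0.$$
Finally, $n^{-1}\sum_k\|\hat F_k(\tilde\beta)-F_k(\beta_0)\|^2\to_p0$, and $\langle m,F_k(\beta_0)\rangle$ is the second term of $\psi_k$. This proves (A.12).

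**Step 4. Group centering.** Subtracting group means is an orthogonal projection, so (A.12) allows us to replace $\hat\psi_i$ by $\psi_i$ in $\hat\Sigma$. Write $\psi_i=E[\psi_i\mid V_i]+\epsilon_i$.

By martingale convergence, $E[\psi\mid V]$ is approximated in $L_2$ by functions that are constant on the groups. Its group-centered version is therefore negligible in empirical mean square.

Put $\omega(V)=E[|\epsilon|^2\mid V]$, and let $k_n=o(n)$ be the number of groups. For every $x>0$, the empirical mean square of the group means of the $\epsilon_i$ has expectation at most $xk_n/n+E[\omega1\{\omega>x\}]$. So it is negligible too. Therefore $\hat\Sigma=n^{-1}\sum_i\epsilon_i^{\otimes2}+o_p(1)\to_p\Sigma$. With a single group, (A.12) gives the limit $\operatorname{Var}\psi\succeq\Sigma$. ∎

### A.6 Proof of Corollary 4.2

The process $H$ depends only on the past of $X$, vanishes outside $(1/2,3/4)$, and has uniformly Lipschitz paths. If $\bar h(\cdot;\beta_0)$ is Lipschitz, then (6) gives $E\|z\|_{\mathcal H}^2<\infty$.

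We have $\sup_\beta|\Omega(\beta)+\dot U(\beta)|\le CE\|H-wX\|_1$, and the right side tends to zero with $\ell$ by left-continuity. By (A.1), the symmetric part of $\Omega(\beta)$ is then positive definite on $\mathcal B$ for small $\ell$. So $z$ is a smooth instrument. By (A.11), $\tilde U$ is strictly monotone on $\mathcal B$ with probability tending to one, which gives uniqueness.

If $X$ is stationary, $\bar h$ is a constant vector times $w$. In the other two cases,
$$\big|E[\xi\{e^{\beta_0^\top X(t)}-e^{\beta_0^\top X(s)}\}]\big|\lesssim t-s$$
for $s<t$ and $\xi=1$ or $H(s)$, by (C4)(a) or by Itô's formula. Since $H$ is Lipschitz, so are the numerator and denominator of $\bar h$. ∎

### A.7 Proof of Theorem 4.3

The submodel (8) has derivative $u=u^\perp+(v^\top X+a)\mu_0$. By (C1), $v$ is a well-defined linear function of $u$.

Suppose that a regular estimator exists. We claim that $|v|^2\le C_0E\langle u,Au\rangle$ for some finite $C_0$ and all such $u$. Otherwise, by scaling, there are submodels with $E\langle u,Au\rangle\le1/(2B)$ and $|v|$ arbitrarily large. For each of them, Lemma 3 applies to $r$ and $r_{1/\sqrt n}$ once $n$ is large. The common limit law then puts mass at least $1/(4e)$ on $\{x:|x|\ge|v|/2\}$ for arbitrarily large $|v|$, which is impossible.

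Since $E\langle u,Au\rangle=E\|P_1u\|^2$, the Riesz representation theorem gives a square-integrable $W(V_1,X)$ with $P_1W=W$ and
$$v=E\langle W,P_1u\rangle=E\langle z,u\rangle,\qquad z=E[W\mid X].$$
In particular, $E\|z\|_{\mathcal H}^2<\infty$. Taking $u=u^\perp$ shows that $z$ is $\mathcal G$-measurable. Taking $u=a\mu_0$ shows that $E[z(t)\mu_0(t)]=0$ for almost every $t$. Taking $u=v^\top X\mu_0$ shows that $\Omega=I$. So $z$ is a smooth instrument.

Conversely, if the support is $[0,1]$, Theorem 4.1 applies with $H=z$. With complete event times, the Poisson submodel (8) is locally asymptotically normal with score $\int(u/r)(dN-r\,dt)$. This score has mean zero given $(X,V)$. Its covariance with $\psi-E[\psi\mid V]$ is
$$E\langle W_z,u\rangle=E\langle z,u\rangle=\Omega v.$$
By (A.10) and Le Cam's third lemma, $\tilde\beta$ is regular. ∎

### A.8 Proof of Proposition 5.1

The likelihood of the path $X$ given $N$ lies in $[e^{-2},2]$. So the law of $N$ given $X$ has a density in $[e^{-2}/2,2e^2]$ with respect to the unit Poisson law. This gives (C2) for $B\ge4e^2$. Conditions (C1), (V) and (C4)(a) of jump type are immediate, so Corollary 4.2 applies.

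Let $\mathbb P_n$ be the empirical measure and $T$ the visit time. The working log-likelihood is
$$\ell_n(\beta,\Lambda)=\mathbb P_n[N(T)\log D-D],\qquad D=\int_{(0,T]}e^{\beta X}\,d\Lambda,$$
where $\Lambda$ is nondecreasing and jumps only at the observed visit times. Let $p\ell_n(\beta)=\sup_\Lambda\ell_n(\beta,\Lambda)$. Comparing $(\beta,\Lambda)$ with $(0,e^{-|\beta|}\Lambda)$ gives
$$p\ell_n(\beta)\le p\ell_n(0)+2|\beta|\,\mathbb P_nN(T).\tag{A.13}$$

For $\epsilon\in(0,1)$, clipping $D$ to $[\epsilon,1/\epsilon]$ lowers $y\log D-D$ by at most $\epsilon+y\log y\,1\{y>1/\epsilon\}$. Apply the uniform strong law for bounded monotone functions, and then let $\epsilon\downarrow0$. Since $E[N(T)\mid T]=T$, this gives
$$\limsup_np\ell_n(0)\le E[T\log T-T]\quad\text{almost surely}.\tag{A.14}$$

Now take $\Lambda_n$ with $\Lambda_n(T_i)=T_i$ for all $i$. Each covariate path has at most one jump, and the visits become dense in $(1/2,1)$. So, almost surely,
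$$\ell_n(\beta,\Lambda_n)\to\ell_\infty(\beta)=E[N(T)\log D_\beta-D_\beta],\qquad D_\beta=\tfrac12e^{\beta X(1/2)}+\int_{1/2}^Te^{\beta X(t)}dt.$$
The value $\ell_\infty(0)$ is the right side of (A.14), and
$$\ell_\infty'(0)=E\Big[\Big(\frac{N(T)}T-1\Big)\Big(\tfrac12X(1/2)+\int_{1/2}^TX(t)\,dt\Big)\Big].$$

If $\tau_1$ is the first event time, then $E[X(t)\mid N]=1-\exp\{-t-(t-\tau_1)_+\}$. Given $T$ and $N(T)=k\ge1$, the time $\tau_1$ is the minimum of $k$ uniform variables on $(0,T)$, while $\tau_1>T$ if $k=0$. Hence $E[X(t)\mid T,N(T)=k]$ is strictly increasing in $k$ for $0<t\le T$. It follows that $\ell_\infty'(0)>0$.

Choose $\beta_1\in(0,M]$ with $\ell_\infty(\beta_1)>\ell_\infty(0)$. Since $p\ell_n(\hat\beta_{\rm ML})\ge\ell_n(\beta_1,\Lambda_n)$, (A.13) and (A.14) give
$$\liminf_n|\hat\beta_{\rm ML}|\ge\frac{\ell_\infty(\beta_1)-\ell_\infty(0)}{2EN(T)}>0\quad\text{almost surely}.\qquad∎$$

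## References

1. Andersen, P. K. and Gill, R. D. (1982). Cox's regression model for counting processes: a large sample study. *Ann. Statist.* 10, 1100–1120.
2. Armstrong, T. B. and Kolesár, M. (2018). Optimal inference in a class of regression models. *Econometrica* 86, 655–683.
3. Bonhomme, S., Dano, K. and Graham, B. S. (2025). Moment restrictions for nonlinear panel data models with feedback. arXiv:2506.12569.
4. Chamberlain, G. (1992). Comment: sequential moment restrictions in panel data. *J. Bus. Econom. Statist.* 10, 20–26.
5. Creutzig, J., Dereich, S., Müller-Gronbach, T. and Ritter, K. (2009). Infinite-dimensional quadrature and approximation of distributions. *Found. Comput. Math.* 9, 391–429.
6. Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II. *Ann. Statist.* 19, 633–667.
7. Giles, M. B. (2008). Multilevel Monte Carlo path simulation. *Oper. Res.* 56, 607–617.
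8. Hirshberg, D. A. and Wager, S. (2021). Augmented minimax linear estimation. *Ann. Statist.* 49, 3206–3227.
9. Hoeffding, W. (1951). A combinatorial central limit theorem. *Ann. Math. Statist.* 22, 558–566.
10. Hu, X. J., Sun, J. and Wei, L. J. (2003). Regression parameter estimation from panel counts. *Scand. J. Statist.* 30, 25–43.
11. Juditsky, A. and Nemirovski, A. (2009). Nonparametric estimation by convex programming. *Ann. Statist.* 37, 2278–2300.
12. Kindler, G. and O'Donnell, R. (2012). Gaussian noise sensitivity and Fourier tails. *Proc. 27th IEEE Conference on Computational Complexity*.
13. Lin, D. Y., Wei, L. J., Yang, I. and Ying, Z. (2000). Semiparametric regression for the mean and rate functions of recurrent events. *J. R. Stat. Soc. B* 62, 711–730.
14. Pepe, M. S. and Anderson, G. L. (1994). A cautionary note on inference for marginal regression models with longitudinal data and general correlated response data. *Comm. Statist. Simulation Comput.* 23, 939–951.
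15. Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.
16. Rhee, C.-H. and Glynn, P. W. (2015). Unbiased estimation with square root convergence for SDE models. *Oper. Res.* 63, 1026–1043.
17. Sun, D., Guo, Y., Li, Y., Tu, W. and Sun, J. (2026). A robust approach for regression analysis of panel count data with time-varying covariates. arXiv:2611.33607.
18. Sun, J. and Wei, L. J. (2000). Regression analysis of panel count data with covariate-dependent observation and censoring times. *J. R. Stat. Soc. B* 62, 293–302.
19. Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.
20. van der Vaart, A. W. (1991). On differentiable functionals. *Ann. Statist.* 19, 178–204.
21. Wellner, J. A. and Zhang, Y. (2007). Two likelihood-based semiparametric estimation methods for panel count data with covariates. *Ann. Statist.* 35, 2106–2142.
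22. Zeng, D. and Lin, D. Y. (2021). Maximum likelihood estimation for semiparametric regression models with panel count data. *Biometrika* 108, 947–963.
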